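# Near-Optimal Trade-offs for Piecewise Approximation with a Projection Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharya, Diakonikolas, Hegde, Li, and Schmidt (PODS 2015) showed that greedy merging fits piecewise functions from any class, given an oracle that projects the data onto the class on an interval. Their algorithm uses about $(2+2/\delta)k$ pieces to come within a factor $1+\delta$ of the best $k$-piece squared error. We determine how far this can be improved by algorithms that access the class only through projections of the data, when each call costs the length of its interval.

For inputs of length $n\ge k/\delta$ and $k$ at least a constant, we show that $\Theta(k\log(1/\delta))$ pieces are necessary and sufficient at expected oracle cost $O(n)$. Deterministic algorithms of cost $O(n)$ need $k/\delta^{\Omega(1)}$ pieces, so randomization gives an exponential improvement.

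We also fix a budget of $\alpha k$ pieces, with $\alpha$ a non-integer constant and $k$ large. For $\alpha<2$, every finite approximation factor costs $\Omega(n\log(n/k))$. For $\alpha>2$, the optimal cost is $\Theta(n\,\delta^{-2/(\lfloor\alpha\rfloor-1)})$ once $n/k$ is large enough in terms of $\delta$. All lower bounds are unconditional in this oracle model.

## 1. Introduction

A standard way to summarize ordered data is to cut the domain into a few intervals and fit a simple function on each. Constant functions give histograms. Polynomials, monotone functions, and other parametric families give richer synopses. One wants few pieces, small error, and a cheap construction, and these goals compete.

Acharya et al. [ADH+15] gave a linear-time merging algorithm for histograms. They observed that it needs very little from the class $\mathcal F$ of functions allowed on a piece: a *projection oracle*, which returns the best fit on a given interval, is enough. For every $\mathcal F$, merging then produces about $(2+2/\delta)k$ pieces whose squared error is at most $1+\delta$ times that of the best $k$ pieces. In their model a call takes time linear in the amount of data it receives.

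This guarantee raises two questions. Must the number of pieces grow like $1/\delta$? And is the leading factor 2 needed, even for a crude approximation?

We answer both for algorithms that, like merging, learn about $\mathcal F$ only by projecting the input on intervals. At linear oracle cost, and for large $k$ and $n/k$, the factor 2 cannot be lowered. The term $1/\delta$ can be improved, by an amount that depends on randomness. A deterministic algorithm can reach $\delta^{-\eta}$ for any fixed $\eta>0$, but nothing subpolynomial. A randomized algorithm can reach $O(\log(1/\delta))$, and this is optimal. We also determine what a larger oracle budget buys.

Our algorithms work for every class $\mathcal F$. Our lower bounds use specially constructed classes, so they do not restrict algorithms tailored to one class, such as the constants.

## 2. Our Results and Techniques

### 2.1 Basic Definitions.

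Logarithms are to base 2, and $1\le k\le n$. For a vector $w$ and a set $I$, write $w(I)=\sum_{i\in I}w(i)$.

An *instance* consists of data $q:[n]\to\mathbb R$, a class $\mathcal F$ of functions $[n]\to\mathbb R$, and a projection oracle. The oracle is a fixed map that assigns to each interval $I$ a function $g_I\in\mathcal F$ attaining
$$\mathrm{err}(I)=\min_{g\in\mathcal F}\sum_{i\in I}(g(i)-q(i))^2 .$$
For a partition $\mathcal P$ into intervals, let $\mathrm{err}(\mathcal P)=\sum_{I\in\mathcal P}\mathrm{err}(I)$. Let $\mathrm{OPT}_k$ be the least error of a partition of $[n]$ into at most $k$ intervals. This is the square of the quantity $\mathrm{opt}_k$ in [ADH+15].

**The oracle model.** An algorithm knows $q$ and the numerical parameters, but not $\mathcal F$. It may adaptively *query* intervals. A query $I$ returns $g_I$ and costs $|I|$. Other computation is not counted. The oracle is applied only to the input $q$.

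For $\alpha\ge1$ and $\delta\ge0$, an *$(\alpha,\delta)$-algorithm* outputs a partition $\mathcal P$ of $[n]$ such that, on every instance, with probability at least $2/3$,
$$|\mathcal P|\le\alpha k\qquad\text{and}\qquad \mathrm{err}(\mathcal P)\le(1+\delta)\,\mathrm{OPT}_k .$$
We require it to query each piece that it outputs. This supplies the fitted function and adds at most $n$ to the cost. The *cost* of an algorithm is its expected total query cost on the worst instance. It is always at least $n$.

In [ADH+15] a call is charged for the nonzero entries of $q$ in $I$. Our lower bounds hold for every fixed $q$. In particular they hold for the uniform distribution, where the two charges agree.

### 2.2 Main Results.

Our main theorem determines the optimal number of pieces up to an absolute constant factor.

**Theorem 2.1 (Main).** *Let $0<\delta\le1/2$ and $W\ge30$. There is a randomized $(\alpha,\delta)$-algorithm of cost at most $Wn$ with*
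$$\alpha=O\!\left(1+\frac{\log(1/\delta)}{\log W}\right).$$
*If $k\ge320$ and $n\ge k/\delta$, then every $(\alpha,\delta)$-algorithm of cost at most $Wn$ has $\alpha=\Omega(1+\log(1/\delta)/\log W)$.*

For constant $W$, deterministic algorithms need exponentially larger $\alpha$.

**Theorem 2.2 (Deterministic algorithms).** *Let $0<\delta\le1/2$ and let $W\ge10$ be an integer. There is a deterministic $(\alpha,\delta)$-algorithm of cost at most $Wn$ with $\alpha=O(W\delta^{-1/(W-9)})$. If $k\ge3$ and $n\ge k/\delta$, then every deterministic $(\alpha,\delta)$-algorithm of cost at most $Wn$ has $\alpha\ge\delta^{-1/(16W)}/41$.*

For constant $\alpha$ we find the exact exponents, which jump at the integers.

**Theorem 2.3 (Fixed number of pieces).** *Fix a non-integer $\alpha>1$, and let $k$ be sufficiently large in terms of $\alpha$. The following hold with constants depending only on $\alpha$. The upper bounds are deterministic, and the lower bounds allow randomization.*

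1. *If $\alpha<2$, then for every $\delta\ge0$, every $(\alpha,\delta)$-algorithm has cost $\Omega(n\log(n/k))$.*
2. *Let $\alpha>2$, $t=\lfloor\alpha\rfloor-1$, $0<\delta\le1/2$, and $n\ge k/\delta$. The optimal cost of an $(\alpha,\delta)$-algorithm is $O(n\delta^{-2/t})$ and $\Omega(n\min\{\delta^{-2/t},\log(\delta n/k)\})$.*
3. *The optimal cost of an $(\alpha,0)$-algorithm is $\Theta(n\,(n/k)^{2/\lfloor\alpha\rfloor})$.*

For example, as $n/k\to\infty$, budgets of $2.5k$, $3.5k$, and $4.5k$ pieces have optimal costs $\Theta(n/\delta^2)$, $\Theta(n/\delta)$, and $\Theta(n/\delta^{2/3})$.

The lower bounds start from an instance in which each piece saves at most one unit of error. We plant intervals that save several units, but look ordinary unless a query lies inside one and contains two special points. Spacing these points geometrically makes such a query unlikely at all length scales at once. One further unit can be hidden at an endpoint, where finding it requires a binary search.

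The randomized algorithm uses the residual of a projection to measure how much each subinterval would gain from its own fit. If a few cuts yield a large gain, then either many subintervals show some gain, or one that is cheap to check does. Sparse sampling therefore finds the regions worth searching. The gains that it misses are paid for by gains that it finds elsewhere.

### 2.3 Comparison with Previous Work.

The closest result is Theorem 4.1 of [ADH+15], described above. That theorem states a running time linear in the input size for suitable parameters. However, each merging round passes essentially the whole input to the oracle, so direct accounting gives cost $O(n\log(2n/k))$. The issue does not arise for histograms, where prefix sums answer each call in constant time. Our Lemma 4.1 recovers linear cost for general classes by combining their merging step with a top-down pass.

The exact dynamic program of [JKM+98] evaluates all intervals and so has cost $\Theta(n^3)$. The approximation schemes of [GKS06, Tat19] use only $k$ pieces and few evaluations, but each evaluation may involve a long interval. Optimizing over dyadic partitions, as in [Don97], gives error at most $\mathrm{OPT}_k$ with $O(k\log n)$ pieces at cost $O(n\log n)$.

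For constant pieces, the greedy learner of [ILR12] reaches additive error $\varepsilon$ with $O(k\log(1/\varepsilon))$ pieces, in superlinear time. Random search intervals appear in change point detection [Fry14], where their total length is also used as a cost measure [KLBM20]. We know of no earlier lower bounds on the trade-off between pieces, error, and cost in the projection oracle model.

Writing every interval as a union of few stored intervals is a classical problem [Yao82, AS87]. When stored intervals are charged by length, it becomes the problem of light spanners with few hops on a line. Dinitz, Elkin, and Solomon [DES08] proved lower bounds for such spanners. Bhore and Milenković [BM25] showed that the optimal lightness for $t$ hops on $N$ equally spaced points is $\Theta(tN^{2/t})$. Lemma 4.2 is a version of these known constructions, and the exponent $2/t$ comes from there.

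The spanner lower bounds concern one fixed graph that serves all pairs of points. They do not apply to adaptive randomized queries. Indeed, constant lightness forces polynomially many hops [DES08], whereas Theorem 2.1 achieves a logarithmic factor at linear cost.

**Paper Structure.** Section 3 proves the lower bounds. Section 4 gives the deterministic algorithms, and Section 5 gives the randomized algorithm.

## 3. Lower Bounds on the Oracle Cost

### 3.1 Instances with Planted Pieces.

Fix any $q$ and an integer $1\le M\le n$. Let $\ell=\lfloor n/M\rfloor$, so that $M\ell\ge n/2$. For $j\in[M]$, *cell* $j$ is the interval $((j-1)\ell,j\ell]$. It contains one *mark* $z_j$, located among its first $\lceil\ell/2\rceil$ positions. We say that the marks are *random* if these locations are independent and uniform.

Let $\mu(I)$ be the number of marks in $I$. If $\mu(I)\ge2$, then
$$|I|\ge(\mu(I)-3/2)\,\ell\ge\mu(I)\,\ell/4. \tag{1}$$

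A *plant* is a pair $(A,S)$, where $A$ is an interval and $S$ is a set of at least two marks in $A$. The marks in $S$ are called *free*. An instance will have several plants, with disjoint intervals. An interval $I$ *exposes* $(A,S)$ if $I\subseteq A$ and $|I\cap S|\ge2$.

For every interval $J$, define a vector $u_J$ as follows. Outside $J$ it equals $n+1$. Inside $J$ it equals 1 at each position $j\ell$ with $z_j,z_{j+1}\in J$, and 0 elsewhere.

If $J$ exposes $(A,S)$, define also a vector $v_J$. Outside $J$ it equals $n+1$. Inside $J$ it equals 1 at the marks not in $S$, and 0 elsewhere.

Let $\mathcal F$ consist of all the functions $q+\sqrt{u_J}$ and $q+\sqrt{v_J}$, with square roots taken entrywise. Their squared errors on $I$ are $u_J(I)$ and $v_J(I)$. These exceed $n$ unless $I\subseteq J$. When $I\subseteq J$,
$$u_J(I)\ge\max\{\mu(I)-1,0\}=u_I(I),\qquad v_J(I)=\mu(I)-|I\cap S|.$$
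Hence the following is a valid projection oracle.

- If $I$ exposes no plant, return $q+\sqrt{u_I}$. The error is $\max\{\mu(I)-1,0\}$.
- If $I$ exposes $(A,S)$, return $q+\sqrt{v_I}$. The error is $\mu(I)-|I\cap S|$.

In the first case the entire answer depends only on $I$ and on the *indices* of the marks in $I$.

**Lemma 3.1.** *Suppose that every plant has $G$ free marks, and that the plant intervals and the maximal intervals of their complement number at most $k$ in total. Let $M'$ be the number of marks that are not free. Let $\mathcal P$ satisfy $|\mathcal P|\le\alpha k$ and $\mathrm{err}(\mathcal P)\le(1+\delta)\mathrm{OPT}_k$. If $U$ plants are exposed by no piece of $\mathcal P$, then*
$$GU\le\alpha k+\delta M'.$$

*Proof.* The partition into plants and complementary intervals shows that $\mathrm{OPT}_k\le M'$. Compare the error of each piece $I\in\mathcal P$ with $\mu(I)$. A piece that exposes nothing saves at most 1. The pieces that expose a given plant save at most $G$ in total. Thus $\mathrm{err}(\mathcal P)\ge M'+GU-\alpha k$, and the claim follows. □

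### 3.2 Deterministic Algorithms.

An algorithm of small cost must neglect some range of lengths. We hide the plants in that range.

*Proof of the lower bound in Theorem 2.2.* Let $R=\lfloor\delta^{-1/(16W)}\rfloor$. It suffices to prove $R\le40\alpha$, so assume $R>40$. Take $M=kR^{16W}\le k/\delta\le n$, fix any marks, and run the algorithm on the instance without plants.

By (1), the queries with $\mu(I)\ge2$ satisfy $\sum\mu(I)\le4Wn/\ell\le8WM$. So for some $0\le j<16W$, the queries with
$$R^j<\mu(I)\le R^{j+1} \tag{2}$$
cover at most $M/2$ marks. Call the other marks *uncovered*.

Divide the marks into consecutive groups of $R^{j+1}$. There are at least $k$ groups. In at least a third of them, at least a quarter of the marks are uncovered. Choose $\lfloor k/3\rfloor$ such groups, and in each place a plant that extends from its first mark to its last. The free marks of this plant are the uncovered marks of ranks $1,R^j+1,\dots,(G-1)R^j+1$ among the uncovered marks of the group, where $G=\lceil R/4\rceil$.

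An interval that exposes one of these plants satisfies (2) and contains an uncovered mark. It was therefore not queried. So the algorithm behaves identically on the planted instance, and it exposes nothing. Since $2\lfloor k/3\rfloor+1\le k$, Lemma 3.1 gives
$$\frac R4\cdot\frac k5\le G\lfloor k/3\rfloor\le\alpha k+\delta M\le2\alpha k. \qquad\square$$

### 3.3 Fewer than $2k$ Pieces.

A *comparison* tests whether a chosen position is less than, equal to, or greater than a chosen mark. A mark is *located* if some comparison with it returns equality.

**Lemma 3.2.** *Let $\ell\ge2$. Suppose that a procedure learns about $m$ random marks only through comparisons, and makes at most $Q$ comparisons in expectation. Then the expected number of marks that it locates is at most $2m/\sqrt\ell+2Q/\log\ell$.*

*Proof.* Let $\kappa=\lfloor\frac12\log\ell\rfloor$. Fix the procedure's coins and all marks except $z_j$. Until equality occurs, the comparisons with $z_j$ follow a binary decision tree. So fewer than $2^\kappa\le\sqrt\ell$ values of $z_j$ are located within the first $\kappa$ of these comparisons. This event has probability at most $2/\sqrt\ell$. The expected number of marks that are compared more than $\kappa$ times is at most $Q/(\kappa+1)\le2Q/\log\ell$. □

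Comparisons can simulate queries. If $|I|<\ell/2$, then $I$ has at most one mark by (1), and its answer is known in advance. Otherwise we compare each endpoint of $I$ that lies in a cell with the mark of that cell. This determines the indices of the marks in $I$, and hence $u_I$. Queries of total length $C$ need at most $4C/\ell$ comparisons.

*Proof of Theorem 2.3(1).* Put $\gamma=1-\alpha/2$, let $k\ge2/\gamma$, and take $M=2(k-1)$ random marks. We may assume $\ell\ge(24/\gamma)^2$, since otherwise $n/k$ is bounded and the trivial bound $n$ suffices.

With $z_0=0$, use the plants $(z_{2i-2},z_{2i}]$ for $1\le i\le k-1$, and make all marks free. A query exposes plant $i$ exactly when its marks are $z_{2i-1},z_{2i}$ and its right endpoint is $z_{2i}$. In that case $v_I$ vanishes on $I$. So the comparisons above determine every answer, and exposing plant $i$ locates $z_{2i}$.

Here $M'=0$. By Lemma 3.1, a successful run exposes at least $k-1-\alpha k/2\ge\gamma k/2$ plants, whatever the value of $\delta$. If the algorithm has cost $C$, then Lemma 3.2 gives
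$$\frac{\gamma k}{3}\le\frac{4k}{\sqrt\ell}+\frac{8C}{\ell\log\ell}.$$
Hence $C\ge\gamma k\ell\log\ell/48=\Omega(n\log(n/k))$. □

### 3.4 Randomized Algorithms.

The remaining lower bounds follow from one statement.

**Theorem 3.1.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Let $h\ge2$ be an integer, $0<\delta\le1$, $k\ge80/\gamma^2$, and $n\ge k/\delta$. Let $C$ be the cost of an $(\alpha,\delta)$-algorithm.*

*(a) If $\alpha\le(1-\gamma)h$, then $C\ge c_\gamma\, n\,\delta^{-2/(h-1)}$.*

*(b) If $\alpha\le(1-\gamma)(h+1)$, then $C\ge c_\gamma\, n\min\{\delta^{-2/(h-1)},\log(\delta n/k)\}$.*

We first choose the spacing of the free marks. For an integer $R\ge2$, put
$$\rho=R^2,\qquad N=R^{h-1},\qquad r=\lfloor h/2\rfloor .$$
Draw $L$ uniformly from $\{N+1,\dots,2N\}$. A *staircase* is a set $\{0,\dots,T\}$ divided into consecutive *levels* $0,\dots,h$. For $0\le i<r$, levels $i$ and $h-i$ have $\rho^i$ points each. The one or two remaining middle levels have $L$ points each. Since $\rho^{r-1}\le N/2$, we have $T+1\le6N$.

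A pair $x<y$ is *steep* if the levels of $x$ and $y$ differ by at least 2.

**Lemma 3.3.** *For every $d\ge1$, the expected number of steep pairs with $y-x=d$ is at most $5d/\rho$.*

*Proof.* Let $x$ have level $i$ and let $y$ have level $j\ge i+2$. Then $d$ exceeds the size of every level strictly between them.

Suppose that $i\le r-2$, or that $h$ is odd and $i=r-1$. Then level $i+1$ has at least $\rho^{i+1}$ points; in the odd case this uses $N=\rho^r$. Hence $\rho^i<d/\rho$. Summing over such levels leaves at most $2d/\rho$ choices for $x$, and $x$ determines $y$. By symmetry, there are at most $2d/\rho$ pairs for which $h-j$ satisfies the same condition.

This covers all steep pairs unless $h$ is even, $i=r-1$, and $j=r+1$. There are $\rho^{2r-2}=N^2/\rho$ such pairs, identified by their positions within the two levels. Each has distance $d$ for at most one value of $L$, and only if $d>N$. Their expected contribution is thus at most $d/\rho$. □

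A staircase and a mark index $o$, called the *offset*, define a plant with interval $(z_o,z_{o+T}]$. Its $h$ free marks are the $z_{o+x}$ for which $x$ is the first point of one of the levels $1,\dots,h$. A subinterval whose marks are $z_{o+x+1},\dots,z_{o+y}$ exposes this plant exactly when $(x,y)$ is steep.

The *extended* plant has interval $(z_o,z_{o+T+1}]$ and the additional free mark $z_{o+T+1}$. An interval that exposes it either corresponds to a steep pair or has right endpoint exactly $z_{o+T+1}$.

*Proof of Theorem 3.1.* Use ordinary plants and $G=h$ for (a). Use extended plants and $G=h+1$ for (b). In both cases $\alpha\le(1-\gamma)G$. Set
$$R=\left\lfloor\left(\frac{\gamma}{48\delta}\right)^{1/(h-1)}\right\rfloor,\quad s=\left\lceil\frac8\gamma\right\rceil,\quad b=\left\lfloor\frac{k-1}{s+1}\right\rfloor,\quad m=12sN,\quad M=bm .$$
If $R<2$, then $\delta^{-2/(h-1)}\le(96/\gamma)^2$, and $C\ge n$ suffices. So assume $R\ge2$. Then
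$$\rho\ge(\gamma/96)^2\,\delta^{-2/(h-1)}. \tag{3}$$

Since $s+1\le10/\gamma\le\gamma k/8$, we have $(1-\gamma/4)k\le bs\le k$. Also $\delta M\le12\delta Nk\le\gamma k/4$. It follows that $M\le n$ and $\ell\ge\delta n/k$. In case (b) we may assume $\ell\ge(72s/\gamma)^2$, since otherwise $C\ge n$ again suffices.

**The distribution.** Take random marks, and divide the cells into $b$ *zones* of $m$ consecutive cells. Independently for each zone, draw a staircase and a uniform offset among the first $m/2$ mark indices of the zone. Starting at that offset, place $s$ plants end to end, all with that staircase. They fit in the zone because $s(T+1)\le m/2$.

The plants and the complementary intervals number at most $bs+b+1\le k$. By Lemma 3.1, a successful run leaves at most $(1-3\gamma/4)k$ plants unexposed. It therefore exposes at least $\gamma k/2$ plants, and these lie in at least $\gamma b/2$ zones. Call a zone *exposed* if some query exposes one of its plants. We have shown
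$$\mathbb E[\text{number of exposed zones}]\ge\gamma b/3. \tag{4}$$

**Exposing one zone.** Charge the full length of each query to each zone that contains one of its endpoints. The expected total charge is at most $2C$. Let $\theta=\omega m\ell$, where
$$\omega=\frac{\gamma\rho}{720s}\ \text{ in case (a)},\qquad \omega=\frac{\gamma\min\{\rho,\log\ell\}}{720s}\ \text{ in case (b)}.$$
We claim that every zone $Z$ satisfies
$$\Pr[Z\text{ is exposed and is charged at most }\theta]\le\gamma/6. \tag{5}$$

Consider a *shadow run* with the same coins, on the same instance with the plants of $Z$ removed. Stop it just before the charge to $Z$ would exceed $\theta$. The shadow run and the marks are jointly independent of the staircase and offset of $Z$. The real and unstopped shadow runs make the same queries up to and including the first one that exposes $Z$. So it suffices to bound the probability that a shadow query would expose a removed plant.

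First consider steep pairs. Condition on the marks and on the shadow run, and fix a shadow query inside $Z$ with $d\ge2$ marks. Given $L$, the offset of each plant is uniform on $m/2$ values, and different offsets give different pairs $(x,y)$ with $y-x=d$. By Lemma 3.3, the query gives a steep pair for one of the $s$ plants with probability at most $10sd/(\rho m)$. By (1), the values of $d$ sum to at most $4\theta/\ell=4\omega m$. The total probability is therefore at most $40s\omega/\rho\le\gamma/18$.

In case (b), a query with at least two marks might instead end at the last mark of a plant. Given the coins and everything in the other zones, the shadow run can be simulated with at most $4\omega m$ comparisons with marks of $Z$. Such a query locates the mark in question. A given index is the last index of a plant in $Z$ with probability at most $2s/m$, independently of the simulation. By Lemma 3.2, this second kind of exposure has probability at most
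$$\frac{2s}{m}\left(\frac{2m}{\sqrt\ell}+\frac{8\omega m}{\log\ell}\right)\le\frac\gamma{18}+\frac\gamma{18}.$$
This proves (5).

**Summing over zones.** By (4) and (5), the expected number of zones charged more than $\theta$ is at least $\gamma b/6$. Hence
$$2C\ge\gamma b\theta/6=\gamma\omega M\ell/6\ge\gamma\omega n/12 .$$
Both parts now follow from (3) and $\ell\ge\delta n/k$. □

*Proof of the lower bound in Theorem 2.1.* Apply (a) with $\gamma=1/2$ and $h=\lceil2\alpha\rceil$. Since $h-1\le2\alpha$, we get $W\ge c_{1/2}\,\delta^{-1/\alpha}$. Thus $\alpha=\Omega(\log(1/\delta)/\log W)$. Also $\alpha\ge1$ by definition. □

*Proof of the lower bounds in Theorem 2.3(2) and (3).* Let $\gamma=1-\alpha/(\lfloor\alpha\rfloor+1)$. For part 2, apply (b) with $h=\lfloor\alpha\rfloor$. For part 3, note that an $(\alpha,0)$-algorithm is also an $(\alpha,k/n)$-algorithm, and apply (a) with $h=\lfloor\alpha\rfloor+1$. □

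## 4. Deterministic Algorithms

Fix an optimal partition $\mathcal P^*$ with at most $k$ pieces. Its *cuts* are the boundaries between consecutive pieces. An interval is *clean* if it lies within one piece of $\mathcal P^*$, and *dirty* otherwise. These notions are used only in the analysis.

In any family of disjoint intervals, at most $k-1$ are dirty. The clean ones have total error at most $\mathrm{OPT}_k$, as one sees by restricting the optimal fits to them.

### 4.1 Merging at Linear Cost.

**Lemma 4.1.** *For every integer $K\ge k$, a deterministic procedure of cost at most $8n$ partitions $[n]$ into at most $10K$ intervals, called* atoms. *Every atom that is not a singleton has length at most $n/(2K)$ and error at most $\mathrm{OPT}_k/K$.*

The procedure below receives at most $4K$ disjoint intervals, each of length at most $2^j$. Step 5 is the merging step of [ADH+15].

> **Algorithm 1.** Refine$(\mathcal J,j)$
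>
> 1. If $j=0$, return $\mathcal J$.
> 2. Query all members of $\mathcal J$. Let $\mathcal H$ contain the $2K$ with the largest errors, or all of them if there are fewer.
> 3. Obtain $\mathcal J'$ from $\mathcal H$ by halving each member that is not a singleton.
> 4. Let $\mathcal P=(\mathcal J\setminus\mathcal H)\cup\mathrm{Refine}(\mathcal J',j-1)$.
> 5. Within each member of $\mathcal J$, pair up consecutive pieces of $\mathcal P$, leaving at most one unpaired. Query the union of each pair. Merge all pairs except the $2K$ whose unions have the largest errors, and return the result.

*Proof.* Call an interval *light* if its error is at most $\mathrm{OPT}_k/K$. A disjoint family has at most $(k-1)+K<2K$ members that are not light. So the members of $\mathcal J\setminus\mathcal H$ are light, and so are the merged pairs. By induction, the output partitions each member of $\mathcal J$ into light intervals and singletons.

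We next show by induction that the output has at most $10K$ pieces. Step 4 gives $p\le2K+10K$ pieces. Step 5 forms at least $(p-4K)/2$ pairs and merges all but $2K$ of them. This leaves at most $p/2+4K\le10K$ pieces.

Start with the least $j\ge0$ such that $4K2^j\ge n$, and with a partition of $[n]$ into at most $4K$ intervals of length at most $2^j$. If $j=0$, all atoms are singletons and there are no queries. Otherwise $2^j<n/(2K)$. The call with parameter $i$ spends at most $8K2^i$ in Steps 2 and 5. The total cost is therefore less than $16K2^j<8n$. □

### 4.2 Combining Atoms.

A *$(t,c)$-system* on $N$ ordered items is a family of intervals with two properties. Every interval is a disjoint union of at most $t$ members, and every item lies in at most $c$ members.

**Lemma 4.2** (cf. [AS87, BM25]). *For integers $R\ge2$ and $t,w\ge1$, there are (a) a $(t,2tR^2)$-system on $R^t$ items, and (b) a $(2wR,w+1)$-system on $R^w$ items.*

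*Proof.* (a) For $t=1$, take all intervals.

For $t=2$, we build a $(2,2N)$-system on any number $N$ of items. For $N=1$, take the singleton. Otherwise take all suffixes of the left half and all prefixes of the right half, and recurse in both halves. By induction each item lies in at most $3\lceil N/2\rceil\le2N$ members.

For $t\ge3$, form $R^{t-2}$ groups of $R^2$ items. Use the system for $t-2$ on the groups. Within each group, add the system for $t=2$ and all prefixes and suffixes. This adds at most $4R^2$ members through each item. An interval within one group needs at most two members. Any other interval consists of a suffix, a possibly empty sequence of whole groups, and a prefix, so it needs at most $t$ members.

(b) Take the intervals $(aR^i,(a+1)R^i]$ for $0\le i\le w$. The maximal members inside a proper subinterval partition it, and there are at most $2(R-1)$ of them for each $i<w$. □

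**Lemma 4.3.** *A $(t,c)$-system on $N$ items gives the following deterministic algorithms.*

*(a) For $0<\delta\le1/2$, an $(\alpha,\delta)$-algorithm of cost at most $(c+8)n$, with $\alpha=t+1+20t/(\delta N)$.*

*(b) An $(\alpha,0)$-algorithm of cost at most $cn$, with $\alpha=t+tn/(kN)$.*

*Proof.* For (a), apply Lemma 4.1 with $K=\lceil k/\delta\rceil$, which gives at most $20k/\delta$ atoms. Divide them into consecutive groups of $N$. In each group query all members of the system, treating atoms as items. In a shorter last group, query the members that fit. This costs at most $cn$. By dynamic programming, output the best partition into at most $\alpha k$ queried intervals.

We exhibit a good candidate. Keep each dirty atom as its own piece. There are at most $k-1$ of these, and none is a singleton, so their total error is at most $\delta\,\mathrm{OPT}_k$. The other atoms form at most $k$ clean intervals. Cutting these at the group boundaries adds at most $20k/(\delta N)$ intervals. Write each resulting interval as a union of at most $t$ members of the system. These members are clean and disjoint, so their total error is at most $\mathrm{OPT}_k$. The number of pieces is at most $\alpha k$.

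For (b), use the $n$ singletons as atoms. None is dirty, and there are at most $n/N$ group boundaries. □

*Proof of the upper bounds in Theorems 2.2 and 2.3.* For Theorem 2.2, use Lemma 4.2(b) in Lemma 4.3(a), with $w=W-9$ and $R=\lceil\delta^{-1/w}\rceil$. The cost is at most $Wn$. Since $\delta N\ge1$, we get $\alpha=O(wR)$.

For Theorem 2.3, put $\eta=\alpha-\lfloor\alpha\rfloor>0$ and use Lemma 4.2(a). Part 2 follows from Lemma 4.3(a) with $t=\lfloor\alpha\rfloor-1$ and $R=\lceil(20t/(\eta\delta))^{1/t}\rceil$. Part 3 follows from Lemma 4.3(b) with $t=\lfloor\alpha\rfloor$ and $R=\lceil(tn/(\eta k))^{1/t}\rceil$. □

## 5. An Optimal Randomized Algorithm

**Theorem 5.1.** *Let $0<\delta\le1/2$, let $R\ge2$ be an integer, and put $\lambda=\lceil\log(1/\delta)/\log R\rceil$. There is a randomized $(35\lambda,\delta)$-algorithm of cost at most $(4R^2+14)n$.*

Taking $R=\lfloor\sqrt{(W-14)/4}\rfloor$ gives the upper bound in Theorem 2.1.

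### 5.1 Residuals, Gains, and Spans.

Let $B$ be a queried atom, and let $w_B(i)=(g_B(i)-q(i))^2$ for $i\in B$. The *gain* of an interval $J\subseteq B$ is
$$D(J)=w_B(J)-\mathrm{err}(J).$$
A fit on an interval can be restricted to any subinterval. This gives three properties.

- **(D1)** $D(J)\ge0$.
- **(D2)** If $J$ is the disjoint union of intervals $J_1$ and $J_2$, then $D(J)\le D(J_1)+D(J_2)$.
- **(D3)** Splitting $B$ into $J$ and the at most two intervals of $B\setminus J$ lowers the error by at least $D(J)$.

We build a tree of intervals with root $B$, using no further queries. A node is a leaf if it is a singleton or has depth $\lambda$. For any other node $J$ and each $i=1,\dots,R-1$, find the first position of $J$ at which the running sum of $w_B$ over $J$ reaches $i\,w_B(J)/R$. The children of $J$ are these positions, as singletons, and the maximal intervals that remain.

An internal node $J$ thus has between 2 and $2R-1$ children. Each child that is not a singleton has weight at most $w_B(J)/R$. Therefore every leaf $J$ that is not a singleton satisfies
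$$\mathrm{err}(J)\le w_B(J)\le R^{-\lambda}\,\mathrm{err}(B)\le\delta\,\mathrm{err}(B). \tag{6}$$

A *span* of $B$ is an interval that is a node or a union of consecutive children of a node. Each child belongs to at most $R^2$ such unions for its parent. So each position lies in at most $\lambda R^2$ spans. Every span that is not a leaf is a disjoint union of two smaller spans.

> **Algorithm 2.** SampleAndSearch$(k,\delta,R)$
>
> 1. Compute atoms by Lemma 4.1 with $K=k\lambda^2$. Query each atom and build its tree.
> 2. In each atom $B$, sample all leaves, and sample every other span independently with probability $1/\lambda$. Query the sampled spans. Let $J_B$ be one with the largest gain, and call $\sigma_B=D(J_B)$ the *score* of $B$.
> 3. Select the $6k\lambda$ atoms with the largest scores, or all atoms if there are fewer. In each selected atom that is not a singleton, query all spans and the intervals of $B\setminus J_B$.
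> 4. Divide the atoms into consecutive groups of $\lambda$. Within each group, query every maximal *run* of consecutive unselected atoms.
> 5. Output the best partition into at most $35k\lambda$ queried intervals.

### 5.2 Analysis of Algorithm 2.

*Proof of Theorem 5.1.* Step 1 costs at most $9n$. Step 2 costs at most $(1+R^2)n$ in expectation. By the length bound in Lemma 4.1, Step 3 costs at most
$$6k\lambda\cdot(\lambda R^2+1)\cdot\frac{n}{2k\lambda^2}\le(3R^2+3)n .$$
Step 4 costs at most $n$. The total is at most $(4R^2+14)n$. It remains to show that Step 5 has a good candidate with probability at least $2/3$.

**A reference partition.** There are at most $10k\lambda$ groups, and hence at most $16k\lambda$ runs. Start with the runs and the selected atoms, and replace each dirty run by its atoms. This gives a partition into at most $23k\lambda$ queried intervals. Its dirty pieces are exactly the dirty atoms.

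Let $B$ be a dirty atom, with $j_B\ge1$ cuts of $\mathcal P^*$ inside it. We define a partition $\mathcal T_B$ of $B$ into spans, starting from the root. Whenever a piece is a dirty internal node, replace it by its dirty children and the maximal clean unions of its other children. A node that contains $j$ cuts is replaced by at most $2j+1$ pieces, and each cut lies inside at most $\lambda$ internal nodes. Hence
$$|\mathcal T_B|\le1+2\lambda j_B\le3\lambda j_B .$$

Replace every dirty atom $B$ by $\mathcal T_B$, and call the result $\mathcal Q$. Since $\sum_Bj_B<k$, we have $|\mathcal Q|\le25k\lambda$. Each dirty piece of $\mathcal Q$ is a leaf that is not a singleton. By (6) and Lemma 4.1, its error is at most $\delta\,\mathrm{OPT}_k/k$. Thus
$$\mathrm{err}(\mathcal Q)\le(1+\delta)\,\mathrm{OPT}_k .$$

If there are at most $6k\lambda$ atoms, then all pieces of $\mathcal Q$ have been queried, and we are done. Otherwise let $\tau\ge0$ be the $(5k\lambda)$-th largest score among the *clean* atoms. Fewer than $k$ atoms are dirty. So every atom with score greater than $\tau$ is selected, and at least $5k\lambda$ selected clean atoms have score at least $\tau$.

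**The loss from missed atoms.** Call a dirty atom $B$ *missed* if $\sigma_B\le\tau$. Modify $\mathcal Q$ by keeping each missed atom whole. All pieces are now queried intervals. For each missed atom, the error has increased by
$$\Delta_B=\mathrm{err}(B)-\mathrm{err}(\mathcal T_B)=\sum_{J\in\mathcal T_B}D(J).$$

Let $X_B$ be the number of spans of $B$ that are not leaves and have gain greater than $\tau$. If $B$ is missed, then all its leaves have gain at most $\tau$, because all leaves were sampled. Starting from $\mathcal T_B$, repeatedly split any piece of gain greater than $\tau$ into two smaller spans. This stops after at most $X_B$ splits, and by (D2) it never lowers the total gain. Therefore
$$\Delta_B\le\tau\,(3\lambda j_B+X_B). \tag{7}$$

The atoms and their trees do not depend on the coins. Condition on the samples in the clean atoms. This fixes $\tau$ and all the $X_B$, and it leaves the distribution of the samples in dirty atoms unchanged. A dirty atom $B$ is then missed with probability at most $(1-1/\lambda)^{X_B}$. Since $xe^{-x/\lambda}\le\lambda/e$ for $x\ge0$,
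$$\mathbb E\Big[\sum_{B\text{ missed}}X_B\Big]\le k\lambda/e .$$
By Markov's inequality, this sum is at most $2k\lambda$ with probability at least $1-1/(2e)>2/3$. On that event, (7) bounds the total increase in error by $5k\lambda\tau$.

**Paying for the loss.** Take $5k\lambda$ selected clean atoms with score at least $\tau$. Each is a piece of the current partition. Split each such atom $B$ into $J_B$ and the intervals of $B\setminus J_B$, all of which have been queried. This adds at most $10k\lambda$ pieces. By (D3), it lowers the error by at least $5k\lambda\tau$.

The final partition consists of at most $35k\lambda$ queried intervals, and its error is at most $\mathrm{err}(\mathcal Q)\le(1+\delta)\,\mathrm{OPT}_k$. □
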